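# LTI Distributed Observers with Scalar Weights: Graph Diameter and the Number of Augmented States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant (LTI) plant is monitored by $m$ observers that exchange state estimates over a graph. In the scheme of Park and Martins, each observer combines these estimates with scalar weights and filters its own innovation through an augmented state. On a strongly connected graph, $m-1$ augmented states in total are known to suffice for every detectable plant. This paper asks how many are needed. On every connected undirected graph of diameter $D$, with reversible weights, the worst case over detectable plants with simple unstable eigenvalues is exactly $D$. Over all detectable plants it lies between $D$ and $3D$. On strongly connected directed graphs, $2D$ states suffice for detectable plants with simple unstable eigenvalues, and $10D^3$ suffice for all detectable plants. On the directed cycle, some second-order plants need at least $m-4$ states, whatever real weights are used.

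## I. Introduction

Let a discrete-time LTI plant with $m$ outputs be given by

$$x(k+1)=Ax(k),\qquad y_i(k)=H_ix(k),\qquad x(k)\in\mathbb R^n,\quad i=1,\dots,m. \tag{1}$$

Output $y_i$ is available only to observer $i$, which occupies vertex $i$ of a communication graph $\mathcal G$. The network achieves *omniscience* if the estimation error of every observer tends to zero. Park and Martins [1] proved that, whenever omniscience is possible at all, it can be achieved by averaging estimates with scalar weights, provided that the observers may keep private *augmented states*.

**The goals of this paper** are **(i)** to find how many augmented states this scheme needs on a given graph, and **(ii)** to construct observers that use few of them. **The difficulties** are that **(i)** the error dynamics have order at least $mn$, whereas we seek bounds that depend on neither $m$ nor $n$, and **(ii)** a lower bound must cover weights and gains that are tuned to the plant and may be arbitrarily large.

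### A. Motivation

*1) Size vs. diameter.* The known design places $m-1$ augmented states at one observer [2], [3]. The memory of that observer grows with the network, even if all observers remain a few hops apart. It is natural to ask whether this memory is needed because of the number of observers or because of the delay between them.

*2) Scalar vs. matrix weights.* With scalar weights, an observer needs only one weighted sum of its neighbors' estimates, formed in the same way for every coordinate. Augmented states can be avoided by giving different parts of the state different weights [4]. Their least number therefore measures the cost of the simpler fusion rule.

### B. Contribution of This Work

There are two contributions. **(i)** For every detectable plant on every strongly connected graph, we bound the number of augmented states by a function of the diameter $D$ alone. **(ii)** We prove worst-case lower bounds: $D$ on every connected undirected graph when the weights are reversible, and $m-4$ on the directed cycle for arbitrary real weights. For undirected graphs, reversible weights and simple unstable eigenvalues, the upper and lower bounds coincide.

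The upper bounds use weights under which all but one copy of each unstable mode is already stable. The remaining copies behave like a cascade of small controllability index. The lower bounds use the fact that low-order traces of the error matrix do not depend on the interaction of two distant sensors.

### C. Paper Organization

Section II states the problem and reviews earlier work. Section III contains the main theorems, and Section IV applies them to general graphs and prescribed decay rates. The proofs are in Section V, with three supporting arguments in the appendices. Section VI concludes.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal G=(\mathbb V,\mathbb E)$ | A graph on $\mathbb V=\{1,\dots,m\}$. An edge $(j,i)$ lets $j$ transmit to $i$. The graph is *undirected* if $\mathbb E$ is symmetric. |
| $\mathbb N_i$ | Vertex $i$ together with its in-neighbors. |
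| $d(u,v)$, $D$ | The length of a shortest path from $u$ to $v$, and its maximum over $u,v$. |
| $H$ | The matrix obtained by stacking $H_1,\dots,H_m$. |
| $sp(X)$, $\rho(X)$ | The spectrum and spectral radius. $X$ is *Schur* if $\rho(X)<1$. |
| $e_i$, $\otimes$ | A standard basis vector and the Kronecker product. |

An eigenvalue is *unstable* if its modulus is at least one, and *simple* if its algebraic multiplicity is one.

### B. The Class of Observers and Main Problem

The observers of [1] are

$$\begin{aligned}\hat x_i(k+1)&=A\sum_{j\in\mathbb N_i}\mathbf w_{ij}\hat x_j(k)+\mathbf K_i\big(y_i(k)-H_i\hat x_i(k)\big)+\mathbf P_iz_i(k),\\ z_i(k+1)&=\mathbf Q_i\big(y_i(k)-H_i\hat x_i(k)\big)+\mathbf S_iz_i(k),\qquad z_i(k)\in\mathbb R^{\mu_i}.\end{aligned}\tag{2}$$

The *weight matrix* $\mathbf W=(\mathbf w_{ij})$ is real, has unit row sums, and has $\mathbf w_{ij}=0$ for $j\notin\mathbb N_i$. It is *stochastic* if it is also nonnegative. The number of augmented states is $\mu=\sum_i\mu_i$.

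**Definition 2.1.** The parameters of (2) are *omniscience-achieving* if $\tilde x_i=x-\hat x_i$ tends to zero for every $i$ and all initial states of (1) and (2).

The stacked vector $(\tilde x,z)$ evolves according to

$$M=\begin{pmatrix}\mathbf W\otimes A-\overline{\mathbf K}\,\overline H&-\overline{\mathbf P}\\ \overline{\mathbf Q}\,\overline H&\overline{\mathbf S}\end{pmatrix},\tag{3}$$

where bars denote block diagonal matrices. If $M$ is Schur, omniscience follows. Conversely, factoring out the unobservable subspace of each $(\mathbf P_i,\mathbf S_i)$ leaves the estimates unchanged and does not increase $\mu$. After this reduction, $\tilde x\to0$ implies $z\to0$. When minimizing $\mu$, we may therefore require that $M$ be Schur.

---

***Problem:*** Given $\mathcal G$, determine how large $\mu$ must be for omniscience-achieving parameters to exist for every detectable plant. Both the weights and the gains may depend on the plant.

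---

### C. Comparative Review of Related Work

The existence theorem in [1] leaves the size of the augmented states aside. Its journal version [2] shows that $\mu\le m-1$ suffices on a strongly connected graph. Wang and Morse [3] assign the spectrum with the same number of additional states, using matrix couplings.

Outside the class (2), Mitra and Sundaram [4] remove the augmentation by using separate weights for separate substates, and Han et al. [5] construct reduced-order observers in continuous time. Khan and Jadbabaie [6] study which unstable plants can be tracked under a norm-contraction requirement. More recently, Zhao et al. [7] give a sufficient matrix inequality for observers with matrix couplings, and Fattore et al. [8] choose coupling gains separately for the Jordan blocks of the plant.

**Comparison with the closest results.** To our knowledge, $m-1$ is the best published general bound for (2), and no lower bound that grows with the graph has been given. We use several existing ideas:

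- Static gains at most stations and one compensator at a single station go back to Corfmat and Morse [9], and are used in [2], [3].
- The triangular form in Lemma 5.1 is classical [10], and is applied to distributed observers in [4].
- The inertia arguments in Section V-D descend from Hermite's root counting and from the theory of indefinite inner products [11], [12].

## III. Main Result

**Definition 3.1.** A weight matrix is *reversible* if $\Pi\mathbf W$ is symmetric for some positive definite diagonal $\Pi$. Negative weights are allowed.

This includes all symmetric weights, such as Metropolis weights, and equal-neighbor averaging on an undirected graph. It also includes every matrix whose off-diagonal entries are positive in both directions on the edges of a tree and zero elsewhere, since $\Pi$ can then be computed along the tree.

For distinct vertices $p,q$ and $a\ge1$, the lower bounds use the observable plant

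$$A=\operatorname{diag}(a,2a),\qquad H_p=(1\ \ 0),\qquad H_q=(0\ \ 1),\qquad H_i=0\ \text{ for } i\ne p,q.\tag{4}$$

---

**Theorem 3.2 (Undirected Graphs).** Let $\mathcal G$ be connected and undirected, with $m\ge2$ and diameter $D$.

**(i)** If $(A,H)$ is detectable and the unstable eigenvalues of $A$ are simple, there are omniscience-achieving parameters with $\mathbf W$ stochastic and reversible and with $\mu\le D$.

**(ii)** For every detectable $(A,H)$, there are such parameters with $\mu\le3D$.

**(iii)** Let $d(p,q)=D$. For all sufficiently large $a$, all omniscience-achieving parameters for (4) with reversible $\mathbf W$ have $\mu\ge D$.

Thus, with reversible weights, the worst-case number of augmented states over detectable plants with simple unstable eigenvalues is exactly $D$.

**Theorem 3.3 (Directed Graphs).** Let $\mathcal G$ be strongly connected, with $m\ge2$ and diameter $D$.

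**(i)** If $(A,H)$ is detectable and the unstable eigenvalues of $A$ are simple, there are omniscience-achieving parameters with $\mathbf W$ stochastic and $\mu\le2D$.

**(ii)** For every detectable $(A,H)$, there are such parameters with $\mu\le10D^3$.

**(iii)** Let $\mathcal G$ be the directed cycle. For all sufficiently large $a$, all omniscience-achieving parameters for (4), with arbitrary real weights, have $\mu\ge m-4$.

---

**Remark 3.4.** In all four upper bounds, at most one observer has an augmented state. When $D$ is large, the bound $m-1$ of [2] remains available.

***Example:*** On the hypercube with $m=1024$ vertices, the bound of [2] is $1023$. Theorem 3.2 shows that $30$ augmented states suffice for every detectable plant of any order. If the unstable eigenvalues are simple, then $10$ suffice, and with reversible weights this number cannot be lowered.

### A. Additional Properties and Limitations

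**(i)** On a tree, Theorem 3.2(iii) holds for all stochastic weights. Indeed, a stochastic matrix on a tree is a limit of reversible ones, and Schur stability survives small perturbations. On the undirected path, stochastic weights therefore need $m-1$ augmented states in the worst case, which matches the bound of [2].

**(ii)** The lower bounds concern the class (2) and sufficiently unstable plants. They do not apply to matrix weights.

**(iii)** The constructions use small weights and large gains. No claim is made about their sensitivity to noise.

## IV. Application to General Graphs and Prescribed Decay Rates

A *source component* is a strongly connected component that no edge enters from outside. We write $H_{\mathbb U}$ for the stacked output matrices of a vertex set $\mathbb U$.

**Proposition 4.1.** Let $\mathcal G$ be any directed graph and let $0<\beta\le1$. Suppose that $(A/\beta,H_{\mathbb U})$ is detectable for every source component $\mathbb U$. Then $\rho(M)<\beta$ can be achieved with stochastic weights and with no augmented states outside the source components. Each source component needs no more states than Theorem 3.2 or 3.3 gives for that component and the plant $(A/\beta,H_{\mathbb U})$. A single-vertex component needs none.

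*Proof.* Design for $A/\beta$ in each source component, using a Luenberger observer if the component is a single vertex. Choose a forest that reaches all other vertices from the source components. Each of those vertices uses zero gains and puts weight one on its parent. The matrix $M$ is then block triangular, and the added block is nilpotent. Multiplying the plant matrix and all four families of gain matrices by $\beta$ multiplies $M$ by $\beta$. ∎

## V. Proof of Main Theorems

The proof has two parts. Lemmas 5.1, 5.3 and 5.5 and Proposition 5.6 lead to the upper bounds. Lemmas 5.8 and 5.9 lead to the lower bounds. We use the following known results.

- **(R1)** (Brasch and Pearson [13].) A controllable and observable system with controllability index $\nu$ has an output feedback compensator of order at most $\nu-1$ that places all closed-loop poles in the open unit disc. The controllability index is the least number of steps in which every state can be reached from zero.
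- **(R2)** (Ghouila-Houri [14].) A loopless digraph on $s\ge2$ vertices, with all in-degrees and out-degrees at least $s/2$, has a directed Hamiltonian cycle.
- **(R3)** (Park and Martins [1, Theorem 5.6].) Almost every weighted Laplacian of a strongly connected graph has simple eigenvalues, and its left and right eigenvectors have no zero entries.

### A. Reduction to a Decoupled Plant

If $A$ is Schur, then $\mathbf W=I$ and zero gains suffice. Assume that it is not.

A plant is *decoupled* if its state matrix is $\operatorname{diag}(A_1,\dots,A_s)$, all its eigenvalues are unstable, and its only outputs are scalars $h_jx^{(j)}$, $j=1,\dots,s$. Here $x^{(j)}$ is the $j$-th block of the state, and $(A_j,h_j)$ is observable. Output $j$ is measured at a vertex $i_j$, and these vertices need not be distinct.

**Lemma 5.1.** For every detectable $(A,H)$ there is a decoupled plant with the following properties.

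- Its eigenvalues are the unstable eigenvalues of $A$, with the same algebraic multiplicities.
- If a stochastic $\mathbf W$ and dimensions $\mu_i$ admit gains that make $M$ Schur for the decoupled plant, then they admit such gains for $(A,H)$.

*Proof.* Split $A$ into its unstable and stable parts, and let $\mathbf K_i,\mathbf P_i$ act only on the unstable part. The errors in the stable part are autonomous, and they decay because $\rho(\mathbf W)=1$. We may thus assume that all eigenvalues are unstable and that $(A,H)$ is observable.

Scan the rows of $H$. For each row $\eta$, list $\eta,\eta A,\eta A^2,\dots$ as long as these are independent of the rows already listed. The final list is a basis. Let $\eta_1,\dots,\eta_s$ be the rows that contribute, with $\eta_j$ contributing $n_j$ entries and measured at vertex $i_j$.

For $\theta>0$, use the coordinates $x^{(j)}=\theta^j(\eta_jA^tx)_{0\le t<n_j}$. Then

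$$x^{(j)}(k+1)=A_jx^{(j)}(k)+\sum_{l<j}\theta^{j-l}A_{jl}x^{(l)}(k),\qquad \theta^j\eta_jx=h_jx^{(j)}.$$

Here $A_j$ is a companion matrix, $h_j=(1,0,\dots,0)$, and $A_j,A_{jl}$ do not depend on $\theta$. The gains can ignore the other outputs and absorb the factors $\theta^j$.

As $\theta\to0$, this realization tends to a decoupled plant. Since $M$ is continuous in the plant matrix, parameters that stabilize the limit also work for a small $\theta>0$. ∎

In the proofs of the upper bounds, the plant is from now on decoupled. Set

$$\rho=\rho(A),\qquad\mathcal R=\{0\}\cup\{\lambda'/\lambda:\ \lambda,\lambda'\in sp(A),\ \lambda\ne\lambda'\}.$$

Then $1\notin\mathcal R$, and every nonzero element of $\mathcal R$ has modulus at least $1/\rho$.

### B. Stabilization Through a Cascade

**Definition 5.2.** A matrix is *fast* if $1$ is a simple eigenvalue and all its other eigenvalues have modulus less than $1/\rho$. A rational function is *admissible* if it has a pole at $1$ and has no pole or zero in $\mathcal R$.

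For a series $g=\sum_{t\ge0}g_tz^{-t-1}$ and a square matrix $X$, put $g[X]=\sum_tg_tX^tz^{-t-1}$. For a family of weight matrices $\mathbf W_\epsilon$, let $g^\epsilon_{uv}$ be the $(u,v)$ entry of $(zI-\mathbf W_\epsilon)^{-1}$. The $(u,v)$ block of $(zI-\mathbf W_\epsilon\otimes X)^{-1}$ is then $g^\epsilon_{uv}[X]$.

We write $g^\epsilon\rightsquigarrow g$ if there are real scalars $\beta^\epsilon$ such that $\beta^\epsilon g^\epsilon\to g$ coefficientwise as $\epsilon\to0$.

In the next lemma, innovation $l$ is forwarded to block $\phi(l)$.

**Lemma 5.3.** Let $\phi(l)=l-1$ for $2\le l\le s$. If the eigenvalues of $A$ are simple, the choice $\phi\equiv1$ is also allowed. Suppose that:

**(a)** the weight matrices $\mathbf W_\epsilon$ converge to a fast matrix $\mathbf W_0$;

**(b)** $V\in\mathbb R^{N\times N}$ is fast and invertible, $b_j,c_j\in\mathbb R^N$ for $1\le j\le s$, and $(V,b_1)$ is controllable;

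**(c)** there are integers $\sigma_j,\tau_j\ge0$ with $\tau_1=0$ such that, whenever $l=1$ or $j=\phi(l)$, the function $f_{jl}=c_j^T(zI-V)^{-1}b_l$ is admissible and

$$g^\epsilon_{i_ji_l}\rightsquigarrow z^{-\sigma_j-\tau_l}f_{jl}.\tag{5}$$

Then, for all small $\epsilon>0$, there are gains that make $M$ Schur with $\mathbf W=\mathbf W_\epsilon$. Only observer $i_1$ is augmented, and

$$\mu\le N-1+\max_j(\sigma_j+\tau_j).$$

*Proof.* **Step 1: The limiting system.** Let $\nu_j=h_j\tilde x^{(j)}_{i_j}$ be the $j$-th innovation, and let $\beta^\epsilon_{jl}$ be the scalars in (5). For $l\ge2$ and $j=\phi(l)$, observer $i_l$ uses a static gain that adds $\beta^\epsilon_{jl}A_j^{-\tau_l}\gamma_l\nu_l$ to block $j$ of its error update. The real vectors $\gamma_l$ are chosen in Step 3. In addition, observer $i_1$ adds $\beta^\epsilon_{j1}u_j$ to block $j$, for every $j$. A compensator will produce $u=(u_j)_j$ from $\nu_1$.

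In terms of transfer functions,

$$\nu_j=\beta^\epsilon_{j1}h_j\,g^\epsilon_{i_ji_1}[A_j]\,u_j+\sum_{\phi(l)=j}\beta^\epsilon_{jl}h_j\,g^\epsilon_{i_ji_l}[A_j]\,A_j^{-\tau_l}\gamma_l\nu_l.$$

These equations are triangular. By (5), the transfer function $T_\epsilon$ from $u$ to $\nu_1$ converges coefficientwise to the transfer function $T_0$ from $u$ to $\zeta_1$ of

$$\begin{aligned}\xi_j(k+1)&=(V\otimes A_j)\xi_j(k)+(b_1\otimes I)u_j(k)+\sum_{\phi(l)=j}(b_l\otimes\gamma_l)\zeta_l(k),\\ \zeta_j(k)&=C_j\xi_j(k-\delta_j),\end{aligned}\tag{6}$$

where $C_j=c_j^T\otimes h_jA_j^{\sigma_j}$ and $\delta_j=\sigma_j+\tau_j$. The signal $\zeta_j$ corresponds to $z^{-\tau_j}\nu_j$. Realize each delay by a scalar shift register, and let $F$ be the resulting state matrix.

**Step 2: Controllability.** Consider subsystem $j$ with input $u_j$ alone. The block row $(V^tb_1\otimes A_j^t)_{0\le t<N}$ is invertible, so every $\xi_j$ is reachable in $N$ steps.

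The subsystem remains controllable when its register is included. At a nonzero eigenvalue, a left eigenvector vanishes on the register, so the Popov–Belevitch–Hautus test is unchanged. At zero, since $V\otimes A_j$ is invertible, the test requires that

$$C_j(V\otimes A_j)^{-1}(b_1\otimes I)=-f_{j1}(0)\,h_jA_j^{\sigma_j-1}$$

be nonzero. This holds by admissibility.

The state of the subsystem at time $k$ is determined by $\xi_j(k-\delta_j)$ and the last $\delta_j$ inputs. Hence every state is reachable in $N+\delta_j$ steps. The reachability matrices of (6) are block triangular, with those of the subsystems on the diagonal. Thus (6) is controllable, with index at most $N+\max_j\delta_j$.

**Step 3: Detectability.** Since $V$ is fast, every unstable eigenvalue of $F$ lies in $sp(A)$. For $j=\phi(l)$, choose $\gamma_l$ so that

- $r^T\gamma_l\ne0$ for every left eigenvector $r$ of $A_j$;
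- $h_jA_j^{\sigma_j-1}f_{jl}(\lambda A_j^{-1})\gamma_l\ne0$ for every $\lambda\in sp(A)\setminus sp(A_j)$.

The eigenspaces of $A_j$ are one-dimensional, and $f_{jl}(\lambda A_j^{-1})$ is invertible by admissibility. These conditions therefore exclude only finitely many proper subspaces.

Take a vector in the kernel of $\lambda I-F$, with $\lambda\in sp(A)$. It satisfies

$$(\lambda I-V\otimes A_j)\xi_j=\sum_{\phi(l)=j}(b_l\otimes\gamma_l)\zeta_l,\qquad\zeta_j=\lambda^{-\delta_j}C_j\xi_j.\tag{7}$$

*Claim.* If $\zeta_j=0$ and at most one $\zeta_l$ in the sum is nonzero, then every $\zeta_l$ in the sum is zero and $\xi_j=0$.

Suppose first that $\lambda\notin sp(A_j)$. Solving (7) for $\xi_j$ gives $h_jA_j^{\sigma_j-1}f_{jl}(\lambda A_j^{-1})\gamma_l\zeta_l=0$. Hence $\zeta_l=0$ and $\xi_j=0$.

Suppose next that $\lambda\in sp(A_j)$. Let $v,w$ be right and left eigenvectors of $V$ at $1$, with $w^Tv=1$. The residue of $f_{jl}$ at $1$ is $(c_j^Tv)(w^Tb_l)$, so admissibility makes all factors $c_j^Tv$ and $w^Tb_l$ nonzero. Multiply (7) by $w^T\otimes r^T$, where $r^TA_j=\lambda r^T$. This gives $\zeta_l=0$. As $V$ is fast, it follows that $\xi_j=v\otimes\psi$ with $A_j\psi=\lambda\psi$. Then $\zeta_j=0$ gives $h_j\psi=0$, and observability gives $\psi=0$. This proves the claim.

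Now let $\zeta_1=0$. If $\phi(l)=l-1$, apply the claim to $j=1,\dots,s$ in turn. If $\phi\equiv1$, then $\xi_l=0$ for each $l\ge2$ with $\lambda\notin sp(A_l)$. Since the eigenvalues are simple, at most one $l\ge2$ remains. Apply the claim to block $1$ and then to that block. In both cases all $\xi_j$ vanish, and so do the registers. Hence (6) is detectable from $\zeta_1$.

**Step 4: Return to the network.** Factor out the unobservable subspace of (6). This removes only stable modes and does not increase the controllability index. By (R1), a compensator $u=\Gamma(z)\zeta_1$ of the asserted order stabilizes (6). If $\Delta$ is the characteristic polynomial of its state matrix, then

$$\chi_*=\det(zI-F)\,\Delta\,(1-T_0\Gamma)$$

is a polynomial with all roots in the open unit disc.

Use $u=\Gamma(z)\nu_1$ at observer $i_1$. Before this loop is closed, the error matrix is block triangular with diagonal blocks $\mathbf W_\epsilon\otimes A_j$. The characteristic polynomial of $M$ is therefore

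$$\chi_\epsilon=\det(zI-\mathbf W_\epsilon\otimes A)\,\Delta\,(1-T_\epsilon\Gamma).$$

These polynomials are monic of fixed degree. They converge to a polynomial $\chi_0$ that satisfies

$$\chi_0\det(zI-F)=\chi_*\det(zI-\mathbf W_0\otimes A).$$

Because $V$ and $\mathbf W_0$ are fast, each determinant is $\det(zI-A)$ times a polynomial with only stable roots. Thus $\chi_0$ has only stable roots, and so does $\chi_\epsilon$ for small $\epsilon$. ∎

### C. Weight Matrices from Routings

**Definition 5.4.** A *routing* consists of:

- a *core* $\mathcal C\subseteq\mathbb V$ that contains $i_1$ and induces a strongly connected subgraph;
- *free edges* of cost zero, one entering each vertex outside $\mathcal C$, that form no cycle;
- further *costly edges*, with positive costs and with tails outside $\mathcal C$.

Each $v\notin\mathcal C$ is reached from the core by a unique path $\mathcal O_v$ of free edges. We require that, among the walks from $v$ along free and costly edges that stop on reaching the core, there be a unique cheapest one, $\mathcal I_v$. For $v\in\mathcal C$, both paths have length zero. Writing $|\cdot|$ for the length of a path, the *size* of the routing is

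$$|\mathcal C|-1+\max_v\big(|\mathcal O_v|+|\mathcal I_v|\big).$$

Index $l$ *leaks to* index $j$ if some walk from $i_l$ to $i_j$ along free and costly edges avoids the core and costs no more than $\mathcal I_{i_l}$. Walks of length zero are included.

**Lemma 5.5.** Let $o$ be a vertex of a strongly connected graph. There is a stochastic weight matrix $V$ on that graph, positive on every edge, with the following properties: $V$ is fast and invertible, $(V,e_o)$ is controllable, and every entry of $(zI-V)^{-1}$ is admissible.

*Proof.* See Appendix I. ∎

**Proposition 5.6.** Let a routing be given, and suppose that one of the following holds:

**(a)** the eigenvalues of $A$ are simple;

**(b)** each index leaks to at most $s/2$ indices, and at most $s/2$ indices leak to it.

Then $M$ can be made Schur with $\mu$ at most the size of the routing. The matrix $\mathbf W$ is stochastic, and its positive off-diagonal entries correspond exactly to the core, free and costly edges.

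*Proof.* In case (a), take $\phi\equiv1$. No index leaks to $1$, because $i_1\in\mathcal C$.

In case (b), with $s\ge2$, draw an arc from $l$ to $j\ne l$ whenever $l$ does not leak to $j$. An index located in the core has both degrees equal to $s-1$. Any other index leaks to itself, so (b) makes both its degrees at least $s/2$. By (R2), we can renumber the indices $2,\dots,s$ so that $l$ does not leak to $\phi(l)=l-1$. If $s=1$, no forwarding is needed.

Apply Lemma 5.5 to the core with $o=i_1$. Let $\mathbf W_0$ equal $V$ on the core, with weight one on each free edge and zeros elsewhere. It is block triangular, with diagonal blocks $V$ and a nilpotent matrix, so it is fast. To obtain $\mathbf W_\epsilon$, put weight $\epsilon^{\text{cost}}$ on each costly edge and normalize the rows. The normalizing factors tend to one.

The entry $[\mathbf W_\epsilon^t]_{i_ji_l}$ is a sum over walks of length $t$ from $i_l$ to $i_j$. Each walk contributes a term of order $\epsilon^{\text{cost}}$, where steps within the core cost nothing. Suppose that $l$ does not leak to $j$. Then the cheapest walks from $i_l$ to $i_j$ are exactly those that follow $\mathcal I_{i_l}$, move within the core, and then follow $\mathcal O_{i_j}$. Let $v_l$ be the end of $\mathcal I_{i_l}$ and $u_j$ the start of $\mathcal O_{i_j}$. We obtain

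$$g^\epsilon_{i_ji_l}\rightsquigarrow z^{-|\mathcal O_{i_j}|-|\mathcal I_{i_l}|}\,[(zI-V)^{-1}]_{u_jv_l}.$$

Index $1$ leaks to no index, so this covers all pairs required by Lemma 5.3. Apply that lemma with $N=|\mathcal C|$, $c_j=e_{u_j}$, $b_j=e_{v_j}$, $\sigma_j=|\mathcal O_{i_j}|$ and $\tau_j=|\mathcal I_{i_j}|$. ∎

### D. Useful Results on Hankel Forms

**Definition 5.7.** A real sequence $(\alpha_t)_{t\ge0}$ *has at most $\kappa$ negative squares* if every Hankel matrix $(\alpha_{i+j})_{0\le i,j\le N}$ has at most $\kappa$ negative eigenvalues.

This property is preserved by positive scaling and by termwise limits. Below, eigenvalues are counted with multiplicity.

**Lemma 5.8.** Let $Y\in\mathbb R^{m\times m}$ be symmetric, and let

$$X=\begin{pmatrix}Y-Ke_pe_p^T&-e_pP\\ Qe_p^T&S\end{pmatrix}\tag{8}$$

be real, with $K$ scalar and $S$ of order $\kappa$. Then $X$ has at most $\kappa$ conjugate pairs of nonreal eigenvalues. For each $v\le m$, the sequence $([X^t]_{vv})_{t\ge0}$ has at most $\kappa$ negative squares.

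**Lemma 5.9.** Let $X$ run through a sequence, possibly unbounded, of real matrices of fixed order.

**(i)** Suppose that each $X$ has at most $\kappa$ conjugate pairs of nonreal eigenvalues, and that $\operatorname{tr}X^t\to0$ for $2\le t\le2\kappa+2$. Then $\rho(X)\to0$.

**(ii)** Suppose that $\rho(X)\to0$, that each sequence $\alpha_t=[X^t]_{vv}$ has at most $\kappa$ negative squares, and that $\alpha_0,\dots,\alpha_{2\kappa}$ stay bounded. Then $\alpha_t\to0$ for every fixed $t>2\kappa$.

Both lemmas are proved in Appendix II.

### E. Proof of Theorem 3.2

**Sufficiency, part (i).** Take a breadth-first tree rooted at $i_1$, and let $\ell\le D$ be its depth. Fix a longest path from the root, call it the *spine*, and label its vertices $0,\dots,\ell$. For a vertex $v$, let $t(v)$ be its last ancestor on the spine, and let $r(v)$ be its distance from that ancestor. Since the spine is longest,

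$$r(v)\le\ell-t(v).\tag{9}$$

We will choose the weights off the spine so that the poles they introduce are cancelled by zeros of the spine.

Let $\eta=1/(10\rho)$. Define a tridiagonal stochastic matrix $V$ on the spine by

$$V_{00}=1-\eta^2,\qquad V_{tt}=3\eta\ \ (t\ge1),\qquad V_{t,t+1}=\eta^2\ \ (t<\ell),$$

with the subdiagonal fixed by the row sums. A diagonal similarity makes $V$ symmetric, with off-diagonal entries at most $\eta$. By Gershgorin's theorem, all eigenvalues but one lie in $[\eta,5\eta]$. Thus $V$ is fast and invertible. Its subdiagonal and superdiagonal entries are nonzero, so $(V,e_0)$ is controllable and $(V,e_0^T)$ is observable.

Let $\theta_{t,1},\dots,\theta_{t,\ell-t}$ be the eigenvalues of the principal submatrix of $V$ on $\{t+1,\dots,\ell\}$. They also lie in $[\eta,5\eta]$. By the cofactor formula, the $(t,0)$ and $(0,t)$ entries of $(zI-V)^{-1}$ are nonzero multiples of

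$$\frac{\prod_{k=1}^{\ell-t}(z-\theta_{t,k})}{\det(zI-V)}.\tag{10}$$

Let $\mathbf W_0$ equal $V$ on the spine. A vertex $v$ off the spine puts weight $\theta_{t(v),r(v)}$ on itself and the remaining weight on its parent. This is well defined by (9), and $\mathbf W_0$ is stochastic and fast. To form $\mathbf W_\epsilon$, add weight $\epsilon$ on the edge from each off-spine vertex to its parent, and normalize the rows. Then $\mathbf W_\epsilon$ is positive in both directions on exactly the edges of the tree, so it is reversible.

Fix $v$, and write $t=t(v)$ and $r=r(v)$. The walks from $0$ to $v$ that use no $\epsilon$-edge leave the spine once and descend to $v$, possibly pausing at vertices. The walks from $v$ to $0$ that use the fewest $\epsilon$-edges climb to the spine, possibly pausing, and remain on it. In either direction, the part off the spine multiplies (10) by a nonzero constant times $\prod_{k=1}^r(z-\theta_{t,k})^{-1}$. Hence

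$$g^\epsilon_{v0}\rightsquigarrow f_v,\qquad g^\epsilon_{0v}\rightsquigarrow f_v,\qquad f_v=\frac{\prod_{k=r+1}^{\ell-t}(z-\theta_{t,k})}{\det(zI-V)}.$$

The function $f_v$ is admissible, since $[\eta,5\eta]$ contains neither $1$ nor a point of $\mathcal R$. By controllability and observability, there are real vectors $b_j,c_j$ with

$$f_{i_j}=c_j^T(zI-V)^{-1}e_0=e_0^T(zI-V)^{-1}b_j,\qquad b_1=c_1=e_0.$$

Lemma 5.3, with $\phi\equiv1$, $N=\ell+1$ and $\sigma_j=\tau_j=0$, gives $\mu\le\ell\le D$.

**Sufficiency, part (ii).** Choose a vertex $o$ that minimizes $\sum_jd(o,i_j)$, and a breadth-first tree $\mathcal T$ rooted at $o$. Each component of $\mathcal T-o$ contains $i_j$ for at most $s/2$ indices $j$. Otherwise, moving from $o$ to its child in that component would decrease the sum.

Let the core be the tree path from $o$ to $i_1$. It is a shortest path, so it induces no other edges. The free edges join each vertex outside the core from its parent. Their reverses are costly, with cost one.

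Then $\mathcal I_v$ is the reverse of $\mathcal O_v$, and the size is at most $3D$. A walk in $\mathcal T$ that avoids the core stays in one component of $\mathcal T-o$. Thus Proposition 5.6(b) applies. The resulting weights are positive in both directions on exactly the edges of $\mathcal T$, so they are reversible.

**Necessity, part (iii).** Suppose that, along a sequence $a\to\infty$, there are parameters with $\mathbf W$ reversible, $M$ Schur and $\mu\le D-1$. The augmented states at vertices other than $p,q$ are autonomous and can be removed. After passing to a subsequence, $\mu_p$ and $\mu_q$ are constant.

Put $\omega=\rho(\mathbf W)\ge1$ and $Y=\Pi^{1/2}\mathbf W\Pi^{-1/2}/\omega$. This matrix is symmetric and has spectral norm one. After passing to a further subsequence, $Y\to Y_\infty\ne0$.

Scale the coordinates at each vertex $i$ by $\Pi_{ii}^{1/2}$, and divide them into two groups. The first consists of $z_p$ and the first components of all errors. The second consists of $z_q$ and the second components. Then $M/(a\omega)$ becomes

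$$X=\begin{pmatrix}X_p&*\\ *&X_q\end{pmatrix},\qquad\rho(X)<1/a.$$

The block $X_p$ has the form (8) with $Y$, $p$ and $\kappa=\mu_p$. The block $X_q$ has that form with $2Y$, $q$ and $\kappa=\mu_q$.

In the digraph of nonzero entries of $X$, every step from the first group to the second stays at vertex $p$. Every step from the second group to the first stays at vertex $q$. A closed walk that meets both groups must take both kinds of step, and must travel from $p$ to $q$ and back. Its length is at least $2D+2$. Therefore

$$\operatorname{tr}X_p^t+\operatorname{tr}X_q^t=\operatorname{tr}X^t\to0,\qquad1\le t\le2D+1.$$

By Lemma 5.8, $\operatorname{diag}(X_p,X_q)$ has at most $D-1$ pairs of nonreal eigenvalues. Lemma 5.9(i) now gives $\rho(X_p)\to0$ and $\rho(X_q)\to0$.

Let $d(v,p)>\mu_p$. A closed walk from $v$ that uses the gains at $p$ has length at least $2\mu_p+3$. Hence

$$[X_p^t]_{vv}=[Y^t]_{vv},\qquad0\le t\le2\mu_p+2,$$

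and these numbers are bounded. Lemmas 5.8 and 5.9(ii) give $[Y_\infty^{2\mu_p+2}]_{vv}=0$. Since $Y_\infty$ is symmetric, this implies $Y_\infty e_v=0$. The same argument with $X_q$ shows that $Y_\infty e_v=0$ whenever $d(v,q)>\mu_q$.

Because $\mu_p+\mu_q<d(p,q)$, every vertex satisfies one of these two inequalities. Thus $Y_\infty=0$, a contradiction. ∎

### F. Proof of Theorem 3.3

**Sufficiency, part (i).** Let $o=i_1$ and $\mathcal C=\{o\}$, and let the free edges form a breadth-first tree directed away from $o$. Give each other edge $(u,v)$ with $u\ne o$ the positive cost

$$1+d(o,u)-d(o,v)+\eta_{uv},$$

where the $\eta_{uv}$ are distinct members of $\{1/2,1/4,\dots\}$. A simple path of length $L$ from $v$ to $o$ costs $L+d(o,v)$ plus less than one. Cycles have positive cost, so every cheapest walk to $o$ is a shortest path.

Two such paths of equal cost use the same costly edges. The difference of their edge indicator vectors is then a circulation on a tree, and hence zero. Thus $\mathcal I_v$ is unique. The routing has size at most $2D$, and Proposition 5.6(a) applies.

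**Sufficiency, part (ii).** Appendix III constructs a routing of size at most $10D^3$ that satisfies Proposition 5.6(b).

**Necessity, part (iii).** Suppose that $M$ is Schur and $\mu\le m-5$ along a sequence $a\to\infty$. As before, we may assume that only $p,q$ are augmented and that their dimensions are constant.

Group the coordinates of $X=M/a$ by vertex, and let $X_0$ be its block diagonal part. The edge entering vertex $i$ has weight $1-\mathbf w_{ii}$. A closed walk that changes vertex must go around the entire cycle. Hence

$$\operatorname{tr}X^t=\operatorname{tr}X_0^t\quad(t<m),\qquad \operatorname{tr}X^m=\operatorname{tr}X_0^m+m(1+2^m)\prod_i(1-\mathbf w_{ii}).\tag{11}$$

At a vertex $i\ne p,q$, the eigenvalues of $X_0$ are $\mathbf w_{ii}$ and $2\mathbf w_{ii}$. At $p$ they are $2\mathbf w_{pp}$ and $\mu_p+1$ others. At $q$ they are $\mathbf w_{qq}$ and $\mu_q+1$ others. So there are at most $\kappa=\lfloor(\mu+2)/2\rfloor$ nonreal pairs, and $2\kappa+2\le m-1$.

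Since $\rho(X)\to0$, Lemma 5.9(i) gives $\rho(X_0)\to0$. In particular, every $\mathbf w_{ii}$ tends to zero. By (11), $\operatorname{tr}X^m\to m(1+2^m)$, which contradicts $\rho(X)\to0$. ∎

## VI. Conclusions

For the observers (2) on a strongly connected graph, the number of augmented states needed for a detectable plant is bounded in terms of the diameter alone. For undirected graphs, reversible weights and simple unstable eigenvalues, the worst case equals the diameter.

Three questions remain open: the exact value between $D$ and $3D$ when unstable eigenvalues repeat, the savings possible with nonreversible weights on undirected graphs, and whether the cubic bound for directed graphs can be made linear.

## Appendix I. The Proof of Lemma 5.5

For a single vertex, take $V=1$. Otherwise, consider the affine space of weight matrices on the graph. The fast matrices form an open subset of this space.

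Choose a spanning tree directed away from $o$. Let $o$ put weight one on itself, and let every other vertex put weight one on its parent. This matrix has spectrum $1,0,\dots,0$, so it is fast. Consequently, the fast matrices that are positive on the diagonal and on every edge form a nonempty open set. By the Perron–Frobenius theorem, every entry of the resolvent of such a matrix has a pole at $1$.

It remains to avoid the zero sets of finitely many polynomials in $V$. We check that none of them vanishes identically. Let $L$ be a weighted Laplacian as in (R3).

- The polynomial $\det V$ is nonzero at $V=I$.
- The determinant of the controllability matrix of $(V,e_o)$ is nonzero at $V=I-L$, by (R3) and the eigenvector test.
- For $z_0\in\mathcal R$, each cofactor of $z_0I-V$ is nonzero at $V=I-\alpha L$ for small $\alpha>0$. Indeed, let $t$ be the distance from $v$ to $u$ in the graph. The $(u,v)$ entry of $(z_0I-V)^{-1}$ has the nonzero leading term $\alpha^t[(-L)^t]_{uv}/(z_0-1)^{t+1}$.

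These zero sets cannot cover a nonempty open set. Finally, a fast invertible matrix has no eigenvalue in $\mathcal R$, so its resolvent has no pole there. ∎

## Appendix II. The Proofs of Lemmas 5.8 and 5.9

*Proof of Lemma 5.8.* Both conclusions are preserved under limits, so we may assume that $(S,Q)$ is controllable. Define a real symmetric matrix $T$ by

$$(S^iQ)^TT(S^jQ)=PS^{i+j}Q,\qquad0\le i,j<\kappa.$$

By the Cayley–Hamilton theorem, this identity holds for all $i,j\ge0$. Hence $TS=S^TT$ and $Q^TT=P$. The matrix $J=\operatorname{diag}(I_m,-T)$ therefore satisfies $JX=X^TJ$, and it has at most $\kappa$ negative eigenvalues. For $v\le m$,

$$[X^{i+j}]_{vv}=(X^ie_v)^TJ(X^je_v),$$

which proves the second conclusion.

For the first, let the columns of $U$ be a basis of the spectral subspace of $X$ for the open upper half-plane, and write $XU=U\Lambda$. The matrix $G=U^*JU$ satisfies $G\Lambda=\Lambda^*G$. Since $\Lambda$ and $\Lambda^*$ have disjoint spectra, $G=0$. The form $J$ is positive definite on $\mathbb C^m\times\{0\}$, so the range of $U$ meets this subspace only at zero. Its dimension is thus at most $\kappa$. ∎

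**Auxiliary fact.** Suppose that $(\alpha_t)$ has at most $\kappa$ negative squares, and that $\alpha_r$ is its first or its last nonzero term. Then $r\le2\kappa$.

Indeed, the Hankel matrix of order $r+1$ is anti-triangular with $\alpha_r$ on its anti-diagonal, so it is nonsingular. It has a zero principal submatrix of order $\lfloor(r+1)/2\rfloor$. It therefore has at least that many negative eigenvalues, which gives $r\le2\kappa$.

*Proof of Lemma 5.9(i).* Suppose that the conclusion fails. Along a subsequence, $\rho(X)$ is bounded away from zero and the eigenvalues of $X/\rho(X)$ converge to numbers $\lambda_i$. These are not all zero, and they include at most $\kappa$ nonreal pairs.

Put $\alpha_t=\sum_i\lambda_i^{t+2}$. On real polynomials $f$, its Hankel form is $\sum_i(\lambda_if(\lambda_i))^2$. A real $\lambda_i$ contributes a square, and a conjugate pair contributes a difference of two squares. So $(\alpha_t)$ has at most $\kappa$ negative squares.

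By the Vandermonde determinant, the sequence is not identically zero. The hypothesis on the traces gives $\alpha_0=\dots=\alpha_{2\kappa}=0$. This contradicts the auxiliary fact. ∎

*Proof of Lemma 5.9(ii).* Let $N$ be the order of $X$, and put $B=\max_{t<N}|\alpha_t|\ge1$. From any subsequence, extract a further one along which $\alpha_t/B$ converges for each $t<N$.

Since $\rho(X)\to0$, the nonleading coefficients of the characteristic polynomial tend to zero. The Cayley–Hamilton recurrence then gives $\alpha_t/B\to0$ for every $t\ge N$.

The limiting sequence is nonzero, is finitely supported, and has at most $\kappa$ negative squares. Its last nonzero term therefore has index $r\le2\kappa$. As $\alpha_r$ is bounded and $\alpha_r/B$ has a nonzero limit, $B$ is bounded. Thus $\alpha_t\to0$ for all $t>2\kappa$ along the extracted subsequence. The initial subsequence was arbitrary, so the claim follows. ∎

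## Appendix III. A Routing for Directed Graphs

**Two trees.** Let $o=i_1$. Take a breadth-first tree $\mathcal T$ directed away from $o$, and let $\overline{\mathcal O}_v$ be its path from $o$ to $v$. Number the vertices by distinct integers, in nondecreasing order of their distance *to* $o$. For $v\ne o$, let $\operatorname{low}(v)$ be the least number of a descendant of $v$, where $v$ counts as its own descendant.

Give each $v\ne o$ a *successor*. If $v$ itself has the number $\operatorname{low}(v)$, its successor is an out-neighbor closer to $o$. Otherwise, its successor is its child in the direction of the vertex numbered $\operatorname{low}(v)$.

Following successors from $v$ gives a path $\overline{\mathcal I}_v$ to $o$. It consists of downward segments of $\mathcal T$, each followed by a step closer to $o$. The value of $\operatorname{low}$ is constant on a segment. From one segment to the next, both this value and the distance from the segment's last vertex to $o$ strictly decrease. There are therefore at most $D$ segments, each with at most $D$ vertices, and $|\overline{\mathcal I}_v|\le D^2$.

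**The core.** The vertices that lie on $\overline{\mathcal O}_{i_j}$ for more than $s/(2D)$ indices $j$ form a subtree of $\mathcal T$ containing $o$. Its leaves account for disjoint sets of indices, so there are fewer than $2D$ leaves. In the same way, the vertices that lie on $\overline{\mathcal I}_{i_j}$ for more than $s/(2D)$ indices form a subtree of the successor tree, with fewer than $2D$ leaves.

Let $\mathcal C$ consist of the vertices of $\overline{\mathcal O}_v$ and $\overline{\mathcal I}_v$ for all these leaves $v$. It contains both subtrees. As a union of closed walks through $o$, it induces a strongly connected subgraph. Moreover,

$$|\mathcal C|-1\le4D(D+D^2).$$

**The costs.** The free edges are the edges of $\mathcal T$ that enter vertices outside $\mathcal C$. For $v\notin\mathcal C$, the edge from $v$ to its successor has cost $2^{\operatorname{low}(v)}$, unless it is free. There are no other costly edges.

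Let $\mathcal I_v$ be $\overline{\mathcal I}_v$ stopped at the core. At most one of its costly edges starts in any given segment. Its total cost is therefore less than $2^{\operatorname{low}(v)+1}$.

Consider a walk from $v\notin\mathcal C$ along free and costly edges, stopped if it reaches the core, that costs no more than $\mathcal I_v$. If it uses a costly edge, the first one starts at a descendant $u$ of $v$, so $\operatorname{low}(u)\ge\operatorname{low}(v)$. The cost bound forces equality. Hence $u$ lies on the first segment of $\overline{\mathcal I}_v$, and the walk agrees with $\mathcal I_v$ up to and including this edge.

By induction, every such walk is an initial part of $\mathcal I_v$ followed by free edges. Since free edges do not enter the core, $\mathcal I_v$ is the unique cheapest walk to the core. We have thus defined a routing, and its size is at most

$$(4D+1)(D+D^2)\le10D^3.$$

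**Counting leaks.** By the preceding description of walks, if $l$ leaks to $j$, then $\overline{\mathcal I}_{i_l}$ and $\overline{\mathcal O}_{i_j}$ share a vertex outside the core.

Fix $j$. The path $\overline{\mathcal O}_{i_j}$ has at most $D$ vertices outside the core. Each lies on $\overline{\mathcal I}_{i_l}$ for at most $s/(2D)$ indices $l$. So at most $s/2$ indices leak to $j$.

Fix $l$. In each segment of $\overline{\mathcal I}_{i_l}$, select the highest vertex outside the core, if there is one. If $l$ leaks to $j$, one of these at most $D$ vertices lies on $\overline{\mathcal O}_{i_j}$. Each does so for at most $s/(2D)$ indices $j$. So $l$ leaks to at most $s/2$ indices, and condition (b) of Proposition 5.6 holds. ∎
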